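# Network-Independent Stability Condition of Lossless Power Systems: An Exact Voltage-Ratio Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when bus measurements guarantee small-signal stability without any line data. The setting is a lossless, quasi-static network with two-axis generators at constant field voltage, grid-forming inverters, and voltage-dependent loads. Bus voltages are at least $\underline V$, and line angles are at most $\alpha<\pi/2$. We give a closed-form condition that is necessary and sufficient for a collection of components to be stable on every such network, with arbitrary ratings and arbitrary additional injections at unity power factor. Its main inequality requires the effective voltage of each supplier of reactive power to be below $\kappa\underline V$, where $\kappa=(2+2\cos\alpha)/(2+\cos\alpha)$ tends to $4/3$ for small angles. We also show that a change of voltage coordinate makes the energy of every such network convex within the limits exactly when the ratio of the voltage limits is below $\kappa$. If the components satisfy a local inequality throughout the voltage band, there is at most one equilibrium without loop winding within the voltage, line-angle and load-angle limits, and convex minimization finds it.

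**Keywords:** Power systems, Small-signal stability, Decentralized conditions, Equilibrium-independent passivity.

## 1. Introduction

Inverters are being connected in large numbers to grids whose topology and impedances change and are often poorly known. Operators therefore need stability requirements that each device can check at its own terminal. Nishino et al. (2025) took a step toward this goal. They showed that the stability of a lossless system of synchronous generators and grid-forming inverters depends only on the power flow, the synchronous reactances and the susceptance matrix. They interpreted their matrix inequality as a local compensation for the reactive power consumed by the network. However, the inequality involves the whole network, and it does not say how much each component must contribute.

This paper removes the network from the condition. For lossless quasi-static networks with a voltage floor and a line-angle limit, the following facts are proved.

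- **(i)** A collection of components is stable on all such networks, with any ratings and any added unity-power-factor injections, if and only if explicit scalar inequalities hold. These involve only terminal quantities, static device data and the two limits.
- **(ii)** A local change of voltage coordinate makes every such network equilibrium-independent passive on a voltage band of ratio less than $\kappa$. No such coordinate makes the network energy convex on a wider band.
- **(iii)** If the components satisfy a local inequality throughout the band, then at most one equilibrium without loop winding lies within the operating limits. With damped loads, every trajectory that stays within these limits converges to it.

For example, consider non-salient machines that are not deeply under-excited, together with constant power devices that inject no reactive power. At small line angles, such a system is stable whenever its lowest bus voltage exceeds about three quarters of its highest internal voltage.

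These facts differ from earlier results as follows. The exact criteria of Nishino et al. (2025) and Bačić et al. (2026) need the full susceptance matrix. Yang et al. (2020) and Dey and Kulkarni (2021) let the devices cover a passivity shortage computed from the network. The decentralized sufficient conditions of Niehues et al. (2024) and Wang et al. (2026) use the susceptances and states of the adjacent lines. Hallinan and Lestas (2026) give sufficient frequency-domain conditions for more general dynamics. To our knowledge, no earlier condition for the present models is both free of line data and exact over the class of networks.

The closest work to facts (ii) and (iii) is Dvijotham et al. (2015). They prove convexity of the energy in logarithmic voltages on a domain defined by a network-dependent matrix inequality, and deduce uniqueness and a convex program. Their condition yields a susceptance-free voltage ratio when no two load buses are adjacent; see also Tsolas et al. (1985). Our band holds for every topology. We borrow their line-by-line completion of squares. The new ingredient is a multiplier proportional to the reactive power at each bus, which acts like a positive supersolution in the classical Picone identity.

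It should be stressed that necessity refers to the class of networks. A system that violates the condition may still be stable on a particular network.

Section 2 describes the model. Section 3 states and proves the results. Section 4 gives a numerical example, and Section 5 concludes.

## 2. Power System Model

### 2.1 Transmission Network Model

Consider a connected network of $N$ buses with line susceptances $b_{ij}>0$. Bus $i$ has voltage magnitude $V_i>0$ and phase $\theta_i$. We write $\theta_{ij}=\theta_i-\theta_j$, taken modulo $2\pi$. The powers sent from Bus $i$ into line $\{i,j\}$ are

$$
P_{ij}=b_{ij}V_iV_j\sin\theta_{ij},\qquad Q_{ij}=b_{ij}(V_i^2-V_iV_j\cos\theta_{ij}).
$$

The network energy

$$
U_0=\sum_{\{i,j\}}\frac{b_{ij}}2\left(V_i^2+V_j^2-2V_iV_j\cos\theta_{ij}\right)
$$

satisfies $\partial U_0/\partial\theta_i=\sum_jP_{ij}$ and $V_i\,\partial U_0/\partial V_i=\sum_jQ_{ij}$.

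A bus may carry any number of components, including none, and the system has at least one. Shunts count as components. Indices $i,j$ denote buses and $k,l$ denote components. Component $k$ has terminal voltage $V_k$ and outputs $P_k,Q_k$. At each bus, the outputs balance the line flows.

### 2.2 Synchronous Generator and Grid-Forming Inverter Models

We use the three models of Nishino et al. (2025), call them *machines*, and omit the index $k$. Let $\phi=\delta-\theta$ be the load angle, and put $V_{\rm d}=V\sin\phi$ and $V_{\rm q}=V\cos\phi$. Every machine obeys

$$
M\ddot\delta+D\dot\delta=P^\star-P,\qquad P=V_{\rm q}I_{\rm q}+V_{\rm d}I_{\rm d},\qquad Q=V_{\rm q}I_{\rm d}-V_{\rm d}I_{\rm q},
$$

with $M\ge0$ and $D>0$. The two-axis generator (Sauer et al., 2017) has

$$
\begin{aligned}
\tau_{\rm d}\dot E_{\rm q}&=V_{\rm fd}-E_{\rm q}-(X_{\rm d}-X'_{\rm d})I_{\rm d}, & I_{\rm d}&=(E_{\rm q}-V_{\rm q})/X'_{\rm d},\\
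\tau_{\rm q}\dot E_{\rm d}&=-E_{\rm d}+(X_{\rm q}-X'_{\rm q})I_{\rm q}, & I_{\rm q}&=(V_{\rm d}-E_{\rm d})/X'_{\rm q},
\end{aligned}
$$

where $\tau_{\rm d},\tau_{\rm q}>0$, $0<X'_{\rm d}<X_{\rm d}$ and $0<X'_{\rm q}<X_{\rm q}$. The virtual synchronous generator ($M>0$) and the frequency droop inverter ($M=0$) have

$$
I_{\rm d}=(V_{\rm fd}-V_{\rm q})/X_{\rm d},\qquad I_{\rm q}=V_{\rm d}/X_{\rm q}.
$$

The inputs $P^\star$ and $V_{\rm fd}$ are constant.

The energy of an inverter is $u(\phi,V)-P^\star\theta$, where

$$
u(\phi,V)=\frac{V_{\rm d}^2}{2X_{\rm q}}+\frac{(V_{\rm fd}-V_{\rm q})^2}{2X_{\rm d}}-P^\star\phi .
$$

The energy of a two-axis generator is

$$
\frac{(E_{\rm q}-V_{\rm fd})^2}{2(X_{\rm d}-X'_{\rm d})}+\frac{E_{\rm d}^2}{2(X_{\rm q}-X'_{\rm q})}+\frac{(E_{\rm q}-V_{\rm q})^2}{2X'_{\rm d}}+\frac{(V_{\rm d}-E_{\rm d})^2}{2X'_{\rm q}}-P^\star\delta .
$$

This is a strictly convex quadratic in $(E_{\rm q},E_{\rm d})$, and its minimum is the inverter energy.

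In a stationary state, $\tan\phi=P/(Q+V^2/X_{\rm q})$. There we define $\gamma=u_{\phi\phi}$ and, if $\gamma\ne0$, $\Gamma=u_{VV}-u_{\phi V}^2/\gamma$. Explicitly,

$$
\gamma=Q+\frac{V_{\rm q}^2}{X_{\rm q}}+\frac{V_{\rm d}^2}{X_{\rm d}},\qquad
V^2\Gamma=\frac{V_{\rm d}^2}{X_{\rm q}}+\frac{V_{\rm q}^2}{X_{\rm d}}-\frac1\gamma\Bigl[P+\Bigl(\frac1{X_{\rm q}}-\frac1{X_{\rm d}}\Bigr)V_{\rm d}V_{\rm q}\Bigr]^2. \tag{1}
$$

These are the local quantities of Nishino et al. (2025). Since $u_V=-Q/V$, we have $\Gamma=-\,d(Q/V)/dV$ along the stationary states with fixed inputs.

### 2.3 Load and Grid-Following Inverter Model

Every other component is called a *load*, whatever the signs of its outputs. It obeys

$$
P=P^\star-d\,\dot\theta,\qquad Q/V=q(V)/V-r\,\dot V,
$$

where $q$ is smooth and $d,r\ge0$. The frequency term follows Bergen and Hill (1981), and $d=r=0$ gives the usual algebraic load. Its energy is $-P^\star\theta-\int q(V)/V\,dV$, and we put

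$$
\Gamma=-\frac{d}{dV}\frac{q(V)}V . \tag{2}
$$

A constant $q$ gives the constant power model of a grid-following inverter, with $\Gamma=Q/V^2$. A load with $q\equiv0$ is called an *active power unit*. It has $Q=\Gamma=0$.

### 2.4 Entire Power System Model

Let $z$ collect all $\delta,E_{\rm q},E_{\rm d},\theta,V$, and let $U$ be the sum of $U_0$ and the component energies. The equations above read

$$
\mathsf M\ddot z+\mathsf D\dot z+\nabla U(z)=0 \tag{3}
$$

with diagonal $\mathsf M,\mathsf D\succeq0$. The entries of $\mathsf D$ are $D$, $\tau_{\rm d}/(X_{\rm d}-X'_{\rm d})$, $\tau_{\rm q}/(X_{\rm q}-X'_{\rm q})$, and the sums of $d$ and of $r$ at each bus.

We call $M,D,\tau,X',d,r$ the *dynamic parameters*. They do not affect the stationary power flow. If there is no machine, we require some $d>0$.

## 3. Main Result

### 3.1 Characterization of Network-Independent Stability

**Definition 1.** A stationary power flow is **small-signal stable** if, for every choice of the dynamic parameters, the polynomial

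$$
p(\lambda)=\det(\lambda^2\mathsf M+\lambda\mathsf D+\nabla^2U)
$$

has a simple zero at the origin and no other zero with $\operatorname{Re}\lambda\ge0$.

The simple zero corresponds to a uniform phase shift. The proof of Lemma 1 shows that one choice of parameters with all $d,r>0$ already decides stability.

A component is a *supplier* if $Q_k>0$. When $\Gamma_k\ne0$, its **effective voltage** is

$$
\mathcal E_k=V_k+\frac{Q_k}{V_k\Gamma_k}. \tag{4}
$$

This is the voltage at which the tangent to its reactive current characteristic reaches zero. For a machine with $\phi=0$, it equals $V_{\rm fd}$.

Changing the rating of a component by a factor $\eta>0$ multiplies $P^\star$ and $q$ by $\eta$ and divides the reactances by $\eta$. It multiplies $P,Q,\gamma,\Gamma$ by $\eta$ and leaves $\mathcal E$ unchanged.

Fix $\underline V>0$ and $\alpha\in(0,\pi/2)$, and put

$$
\kappa=\frac{2+2\cos\alpha}{2+\cos\alpha}\in\Bigl(1,\frac43\Bigr). \tag{5}
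$$

**Definition 2.** A **catalog** $\mathcal C$ is a set of components, each with a stationary operating point. A system in a stationary power flow is **admissible** for $\mathcal C$ if

- each component is a member of $\mathcal C$ at its operating point, with any rating, or is an active power unit;
- $V_i\ge\underline V$ at all buses and $|\theta_{ij}|\le\alpha$ on all lines;
- at least one supplier is present.

A catalog may be the finite list of devices in one power flow, or everything that a grid code permits. The size, topology and susceptances of the network are unrestricted.

We assume that every $l\in\mathcal C$ satisfies $\underline V\le V_l\le V_k$ for some supplier $k\in\mathcal C$. By Lemma 3 below, other members cannot occur in an admissible system, and a system without a supplier has no line currents.

**Theorem 1.** *For such a catalog, the following are equivalent.*

*(a) Every admissible system is small-signal stable.*

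*(b) Every admissible system on a path of at most four buses is small-signal stable.*

*(c) The members of $\mathcal C$ satisfy*

$$
\gamma_k>0\ \text{ for machines},\qquad \Gamma_k>0\ \text{ if }Q_k>0,\qquad \Gamma_k\ge0\ \text{ if }Q_k=0, \tag{6a}
$$

*and every supplier $k\in\mathcal C$ satisfies*

$$
\mathcal E_k<\kappa\underline V, \tag{6b}
$$

$$
\mathcal E_k<\mathcal E_l\quad\text{for all }l\in\mathcal C\text{ with }Q_l<0,\ \Gamma_l<0,\ V_l\le V_k. \tag{6c}
$$

Thus the whole network acts like one more consumer of reactive power, with effective voltage $\kappa\underline V$. At $V_k=\underline V$ and in the limit of small angles, (6b) reads $V_k^2\Gamma_k>3Q_k$. Each supplier must then provide a stiffness of three times its reactive output.

A constant power load with $Q\neq0$ has $\mathcal E=2V$. If it consumes reactive power, (6c) follows from (6b). If it supplies reactive power, (6b) fails. A capacitor fails (6a). Once a voltage floor is imposed, the risk from these devices therefore lies in unregulated supply of reactive power.

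The proof also gives two simple certificates. For $\beta>0$, define the margin

$$
m_k(\beta)=(\beta-V_k)\Gamma_k-Q_k/V_k .
$$

It equals $\Gamma_k(\beta-\mathcal E_k)$ when $\Gamma_k\neq0$.

**Corollary 1.** *Consider a stationary power flow with $|\theta_{ij}|\le\alpha$ on all lines and $\gamma_k>0$ for all machines. It is small-signal stable if some $\beta$ satisfies $V_i<\beta\le\kappa V_i$ and*

$$
\sum_{k\text{ at Bus }i}m_k(\beta)\ge0 \tag{7}
$$

*at every bus, with strict inequality in (7) at one bus or more.*

Only bus totals enter (7). For instance, it holds at a bus where a capacitor compensates at most half of a constant reactive demand.

**Corollary 2.** *Consider a stationary power flow with $|\theta_{ij}|\le\alpha$ on all lines. Let the system consist of one or more machines with $X_{{\rm d}k}=X_{{\rm q}k}=X_k$ and any constant power loads with $Q\le0$. It is small-signal stable if every machine satisfies*

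$$
0<V_{{\rm fd}k}<\kappa\min_iV_i,\qquad Q_k\ge-\frac{V_k^2}{3X_k}.
$$

### 3.2 Proof of Sufficiency

#### Reduction to a Quadratic Form

Let $\xi$ and $\nu$ be variations of $\theta$ and $V$, and write $\xi_{ij}=\xi_i-\xi_j$. With $c=\cos\theta_{ij}$ and $s=\sin\theta_{ij}$, the second variation of the energy of one line is

$$
\ell_{ij}=b_{ij}\left[\nu_i^2+\nu_j^2-2c\,\nu_i\nu_j+2s(V_j\nu_i+V_i\nu_j)\xi_{ij}+cV_iV_j\xi_{ij}^2\right]. \tag{8}
$$

Put

$$
\mathcal H(\xi,\nu)=\sum_{\{i,j\}}\ell_{ij}+\sum_i\ \sum_{k\text{ at Bus }i}\Gamma_k\nu_i^2 .
$$

The next lemma is the criterion of Nishino et al. (2025), with loads added and the kernel made explicit. We include a proof for completeness.

**Lemma 1.** *A stationary power flow is small-signal stable if and only if $\gamma_k>0$ for all machines and $\mathcal H(\xi,\nu)>0$ except when $\nu=0$ and $\xi$ is constant.*

*Proof.* Let $H=\nabla^2U$, and let $e$ be the uniform phase shift, so that $He=0$ and $e^{\sf T}\mathsf De>0$. Use $\phi$ in place of $\delta$, and take Schur complements first in $(E_{\rm q},E_{\rm d})$ and then in $\phi$. This shows that the stated condition is equivalent to

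$$
H\succeq0,\qquad\ker H=\operatorname{span}\{e\}. \tag{9}
$$

Assume (9). Let $(\lambda^2\mathsf M+\lambda\mathsf D+H)x=0$ with $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$. Multiplying by $\bar\lambda x^*$ and taking real parts gives

$$
\operatorname{Re}\lambda\,\bigl(|\lambda|^2x^*\mathsf Mx+x^*Hx\bigr)+|\lambda|^2x^*\mathsf Dx=0 .
$$

Hence $\mathsf Dx=0$, which implies $\mathsf Mx=0$ and then $Hx=0$. So $x$ is a multiple of $e$, and $\mathsf De\ne0$ forces $x=0$. Moreover, $p'(0)=\operatorname{tr}(\operatorname{adj}(H)\mathsf D)$ is a positive multiple of $e^{\sf T}\mathsf De$. This proves stability.

Conversely, choose all $d,r>0$. The zero diagonal entries of $\mathsf D$ then belong to the buses without loads. With all other variables fixed, $U$ is quadratic in the rectangular coordinates of the phasors at these buses. Its quadratic part is positive definite. Indeed, the line terms vanish only for a constant variation, and a bus with a component either is fixed or has a positive definite machine term. Since $\nabla U=0$, the corresponding block of $H$ in polar coordinates is also positive definite.

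Therefore $\lambda^2\mathsf M+\lambda\mathsf D+H\succ0$ for large real $\lambda$. If $H$ has a negative eigenvalue, then $p$ has a positive zero. If $\dim\ker H\ge2$, then $p'(0)=0$. Thus stability implies (9). ∎

Under (9), the block of $H$ for the algebraic variables is positive definite for every choice of parameters. Hence (3) is locally an ordinary differential equation, and the equilibrium set is locally exponentially stable.

#### An Identity for One Line

Put $\rho_i=\nu_i/V_i$. For real numbers $\mu_i$, define

$$
S_{ij}=\ell_{ij}+(\mu_i-1)Q_{ij}\rho_i^2+(\mu_j-1)Q_{ji}\rho_j^2,\qquad a_{ij}=1+\mu_i\Bigl(\frac{V_i}{V_j}-1\Bigr).
$$

For $c>0$, we have

$$
\begin{aligned}
\frac{S_{ij}}{b_{ij}V_iV_j}={}&c\Bigl[\xi_{ij}+\frac sc(\rho_i+\rho_j)\Bigr]^2+\Bigl[a_{ij}\rho_i^2-2\rho_i\rho_j+a_{ji}\rho_j^2\Bigr]\\
&+\frac{1-c}{c}(\rho_i-\rho_j)^2+(1-c)\sum_{n\in\{i,j\}}\Bigl(\mu_n-2-\frac2c\Bigr)\rho_n^2 .
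\end{aligned}\tag{10}
$$

To check this, note that on both sides the coefficients of $\xi_{ij}^2$, $\xi_{ij}\rho_i$, $\rho_i\rho_j$ and $\rho_i^2$ are $c$, $2s$, $-2c$ and $a_{ij}+(1-c)(\mu_i-1)$, respectively.

Now take $\mu_i=\beta_i/(\beta_i-V_i)$ with $\beta_i>V_i$. Then

$$
\mu_i\ge2+\frac2{\cos\alpha}\iff\beta_i\le\kappa V_i, \tag{11}
$$

$$
a_{ij}=\frac{V_i(\beta_i-V_j)}{V_j(\beta_i-V_i)},\qquad
a_{ij}a_{ji}-1=-\frac{(\beta_i-\beta_j)(V_i-V_j)}{(\beta_i-V_i)(\beta_j-V_j)} . \tag{12}
$$

**Lemma 2.** *Let $(\theta,V)$ be any voltage profile with $|\theta_{ij}|\le\alpha$ on all lines. Suppose that*

$$
V_i<\beta_i\le\kappa V_i\ \text{ at all buses},\qquad(\beta_i-\beta_j)(V_i-V_j)\le0\ \text{ on all lines}. \tag{13}
$$

*Then every $S_{ij}\ge0$. If all $S_{ij}$ vanish and $\nu$ vanishes at one bus, then $\nu=0$ and $\xi$ is constant.*

*Proof.* Say $V_i\ge V_j$. Then $a_{ij}\ge1$, and $a_{ij}a_{ji}\ge1$ by (12). So the second term of (10) is a nonnegative form with $a_{ij},a_{ji}>0$. The last term is nonnegative by (11), since $c\ge\cos\alpha$. The other two terms are clearly nonnegative.

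If $S_{ij}=0$ and $\rho$ vanishes at one end of the line, the second term makes it vanish at the other end. The first term then gives $\xi_{ij}=0$. Connectedness completes the proof. ∎

At a stationary power flow, $\sum_jQ_{ij}$ is the total reactive output at Bus $i$. Since $\mu_i-1=V_i/(\beta_i-V_i)$, we obtain

$$
\mathcal H=\sum_{\{i,j\}}S_{ij}+\sum_i\frac{\nu_i^2}{\beta_i-V_i}\sum_{k\text{ at Bus }i}m_k(\beta_i). \tag{14}
$$

Taking all $\beta_i=\beta$ and applying Lemmas 1 and 2 proves Corollary 1.

#### Choice of the Multipliers

**Lemma 3.** *In a stationary power flow, either some supplier is at a bus of maximal voltage, or there is no supplier and all bus phasors are equal.*

*Proof.* At a bus of maximal voltage, each $Q_{ij}$ is nonnegative, and it is zero only if the neighbor has the same phasor. If no such bus has a supplier, all these $Q_{ij}$ vanish. By connectedness, all buses then have the same phasor, and none has a supplier. ∎

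Assume (c) and take an admissible system. Define

$$
\beta_i=\varepsilon+\max\{\mathcal E_k: k\text{ is a supplier in the system and }V_k\ge V_i\}.
$$

The set is finite, and it is nonempty by Lemma 3. By (6a), suppliers have $\mathcal E_k>V_k$, so $\beta_i>V_i$. By (6b), $\beta_i\le\kappa\underline V\le\kappa V_i$ for small $\varepsilon>0$. Also, $\beta_i$ is a nonincreasing function of $V_i$. Hence (13) holds.

Each component $l$ at Bus $i$ falls into one of three cases.

- If $Q_l>0$, then $\Gamma_l>0$ and $\beta_i>\mathcal E_l$, so $m_l(\beta_i)>0$.
- If $Q_l\le0$ and $\Gamma_l\ge0$, then $m_l(\beta_i)\ge0$ by definition.
- If $Q_l<0$ and $\Gamma_l<0$, then (6c) gives $\beta_i<\mathcal E_l$ for small $\varepsilon$, so $m_l(\beta_i)>0$.

The first case occurs at least once. Stability follows from (14) and Lemmas 1 and 2. Thus (c) implies (a), and (a) trivially implies (b).

#### Non-Salient Machines

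To prove Corollary 2, take $\beta=\kappa\min_iV_i$. For a machine, put $x=1+XQ/V^2$ and $y=XP/V^2$. Then

$$
x\ge\tfrac23,\qquad x^2+y^2=V_{\rm fd}^2/V^2,\qquad\gamma=xV^2/X>0,\qquad X\Gamma=1-y^2/x .
$$

A supplier has $x>1$, and hence $V<V_{\rm fd}<\beta$. By Lemma 3, all bus voltages are below $\beta$. So $\sigma=\beta/V-1$ lies in $(0,1/3)$ at every bus.

For a machine, $m(\beta)>0$ is equivalent to $\sigma y^2<x(1+\sigma-x)$. Since $x^2+y^2<(1+\sigma)^2$,

$$
\sigma y^2<\sigma(1+\sigma+x)(1+\sigma-x)\le x(1+\sigma-x),
$$

where the last step uses $\sigma\le1/3$ and $x\ge2/3$. For a load, $m(\beta)=(\sigma-1)Q/V\ge0$. Corollary 1 now applies. ∎

### 3.3 Proof of Necessity

Assume (b). In each system below, active power units are added as needed to balance active power. They do not change $\mathcal H$.

We first record a consequence of (8). If $V_i=V_j=V$, $\theta_{ij}=\alpha$, $\nu_i=\nu_j=y$ and $\xi_{ij}=-2(y/V)\tan\alpha$, then

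$$
\ell_{ij}=-\frac{2b_{ij}(1-\cos\alpha)}{\kappa-1}\,y^2. \tag{15}
$$

#### A Supplier Feeding a Loaded Line

Let $k$ be a supplier, and let $\underline V\le V'\le V_k$. On the path 1–2–3–4, set

$$
V=(V_k,V',V',V_k),\qquad\theta=(\alpha,\alpha,0,0),\qquad b_{23}=1,\qquad b_{12}=b_{34}=\frac J{V_k-V'},
$$

where $J=V'(1-\cos\alpha)$. Place copies of $k$ at Buses 1 and 4, rated so that $Q_k/V_k=J$. If $V_k=V'$, merge Bus 1 with Bus 2 and Bus 4 with Bus 3. Reactive power balances at every bus, so the system is admissible.

Take $\nu=(x,y,y,x)$, $\xi_{12}=\xi_{34}=0$, and $\xi_{23}$ as in (15). Then $\mathcal H=2F(x,y)$, where

$$
F(x,y)=\Gamma_kx^2+\frac{J(x-y)^2}{V_k-V'}-\frac{Jy^2}{\mathcal E'-V'} \tag{16}
$$

and $\mathcal E'=\kappa V'$. For merged buses, $x=y$ and the middle term is absent.

By Lemma 1, $F(1,1)>0$, so $\Gamma_k>0$. Hence $\mathcal E_k>V_k$ and $\Gamma_k=J/(\mathcal E_k-V_k)$. Lemma 1 also gives

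$$
0<F(\mathcal E_k-V_k,\ \mathcal E_k-V')=J\,\frac{(\mathcal E_k-V')(\mathcal E'-\mathcal E_k)}{\mathcal E'-V'} . \tag{17}
$$

Thus $\mathcal E_k<\kappa V'$. The choice $V'=\underline V$ proves (6b).

Next let $Q_l=0$. Choose a supplier with $V_k\ge V_l$, take $V'=V_l$, and add $l$ at Bus 2. The system is admissible for every rating of $l$. A large rating would make $\mathcal H$ take negative values if $\Gamma_l<0$. Hence $\Gamma_l\ge0$.

#### A Supplier Feeding a Consumer

Let $Q_l<0$, and let $k$ be any supplier with $V_k\ge V_l$. Rate them so that $Q_k/V_k=-Q_l/V_l=J$. Join them at equal phases by a line of susceptance $J/(V_k-V_l)$, or place them at one bus if $V_k=V_l$. This system is admissible.

If $\Gamma_l<0$, then $\mathcal E_l>V_l$ and $\Gamma_l=-J/(\mathcal E_l-V_l)$. With $\xi=0$, the form $\mathcal H$ is therefore (16) with $(V',\mathcal E')=(V_l,\mathcal E_l)$. Now (17) proves (6c).

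Finally, every member of $\mathcal C$ occurs in one of these stable systems. Lemma 1 gives $\gamma>0$ for every machine, which also justifies the use of $\Gamma$ above. This completes the proof of Theorem 1. ∎

**Remark 1.** The constant $\kappa$ cannot be increased even for radial systems with one machine at every bus and no loads. Take a uniform chain at voltage $V$ with phase steps $\alpha$. Let its interior machines be identical, with $P=0$ and $Q=2bV^2(1-\cos\alpha)$. For $\nu\equiv V$ and $\xi$ as in (15), each line contributes $-Q/(\kappa-1)$ to $\mathcal H$. Each interior machine contributes $QV/(V_{\rm fd}-V)$. So long chains are unstable whenever $V_{\rm fd}>\kappa V$. This is an analog of the instability of Eckhaus (1965).

### 3.4 Convexity and Large-Signal Stability

Lemma 2 does not require an equilibrium, so it has global consequences. Fix $\overline V>\underline V$, and let

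$$
\Omega=\{(\theta,V)\in\mathbb R^N\times[\underline V,\overline V]^N:\ |\theta_i-\theta_j|\le\alpha\text{ on all lines}\}.
$$

Phases are real numbers here, which excludes winding around loops. A *voltage coordinate* is a $C^2$ function $w$ on $[\underline V,\overline V]$ with $w'\ne0$. In the variables $\theta_i$ and $w_i=w(V_i)$, the set $\Omega$ is a convex polyhedron.

**Theorem 2.** *There is a voltage coordinate in which $U_0$ is convex on $\Omega$ for every network if and only if $\overline V<\kappa\underline V$. In that case, one may take*

$$
w(V)=\tfrac12(\beta-V)^2\qquad\text{for any }\beta\in(\overline V,\kappa\underline V]. \tag{18}
$$

*Proof.* Along a straight line in $(\theta,w)$, we have $\ddot V_i=h(V_i)\dot V_i^2$ with $h=-w''/w'$. The second derivative of $U_0$ is therefore $\sum S_{ij}$, with $(\xi,\nu)=(\dot\theta,\dot V)$ and $\mu_i=1+V_ih(V_i)$. For (18), this gives $\mu_i=\beta/(\beta-V_i)$, and Lemma 2 proves convexity.

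Conversely, suppose that the energy of a single line is convex. Apply (10) with equal voltages $V$, angle $\alpha$ and $\rho_1=\rho_2=1$, choosing $\xi$ to cancel the first term. This gives $1+Vh(V)\ge2+2/\cos\alpha$. Hence $h>0$, and by (11) the function $\beta(V)=V+1/h(V)$ satisfies $V<\beta(V)\le\kappa V$.

At angle zero, (10) gives $a_{12}a_{21}\ge1$. By (12), $\beta(V)$ is nonincreasing. Thus $\overline V<\beta(\overline V)\le\beta(\underline V)\le\kappa\underline V$. ∎

The Bregman distance of $U_0$ in the coordinates (18) is thus a nonnegative storage function on all of $\Omega$. The network is equilibrium-independent passive there (Hines et al., 2011), from $(\dot\theta_i,\dot w_i)$ to

$$
\Bigl(\sum_jP_{ij},\ -\frac{\sum_jQ_{ij}}{V_i(\beta-V_i)}\Bigr).
$$

To include the components, fix their inputs. Suppose that each machine has a compact interval $\Phi_k$ of load angles such that, for every $V\in[\underline V,\overline V]$, exactly one stationary load angle lies in $\Phi_k$, and $\gamma_k>0$ there. A state is *within the limits* if $(\theta,V)\in\Omega$ and every $\phi_k\in\Phi_k$. Let $\Pi(\theta,V)$ be the value of $U$ with every machine in this stationary state.

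**Theorem 3.** *In this setting, let $\overline V<\beta\le\kappa\underline V$ and $\sum_kP_k^\star=0$. Suppose that the stationary characteristics satisfy (7) at every bus for all voltages in $[\underline V,\overline V]$, and strictly at one fixed bus. Then the following hold on every connected network.*

*(a) $\Pi$ is convex on $\Omega$ in the coordinates (18). Up to a uniform phase shift, there is at most one equilibrium within the limits. If it exists, it minimizes $\Pi$ on $\Omega$ and is small-signal stable.*

*(b) Suppose also that all loads have $d,r>0$. If a trajectory of (3) stays within the limits from some time on, then this equilibrium exists and the trajectory converges to it, up to a phase shift.*

*Proof.* (a) We have

$$
\Pi=U_0+\sum_i\ \sum_{k\text{ at Bus }i}\bigl(\pi_k(V_i)-P_k^\star\theta_i\bigr),
$$

where $\pi_k'=-Q_k/V$ and $\pi_k''=\Gamma_k$. The equilibria within the limits correspond to the zeros of $\nabla\Pi$ in $\Omega$.

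Along a straight line in $(\theta,w)$, the second derivative of $\pi_k$ is $m_k(\beta)\dot V_k^2/(\beta-V_k)$. So the second derivative of $\Pi$ is the right-hand side of (14), with $\beta_i=\beta$, at every point of $\Omega$. By Lemma 2, it is positive unless the direction is a uniform phase shift. This gives convexity, uniqueness and minimality. Corollary 1 gives stability.

(b) As in the proof of Lemma 1, the phasors at buses without loads solve a linear system with a positive definite matrix. Hence (3) reduces to a smooth ordinary differential equation.

Within the limits, voltages and relative phases are bounded. The internal voltages and rotor speeds are then bounded too, since they are outputs of stable linear systems with bounded inputs. The function

$$
W=\tfrac12\dot z^{\sf T}\mathsf M\dot z+U
$$

is invariant under phase shifts because $\sum_kP_k^\star=0$, and it satisfies $\dot W=-\dot z^{\sf T}\mathsf D\dot z$. Apply LaSalle's principle modulo phase shifts. The limit set is nonempty and consists of equilibria within the limits, so (a) completes the proof. ∎

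The calculation for Corollary 2 verifies the component hypotheses for constant power loads with $Q\le0$. It also verifies them, strictly and with $\Phi=[-\pi/2,\pi/2]$, for non-salient machines that satisfy

$$
\sqrt{\tfrac49V^2+(XP^\star/V)^2}\le V_{\rm fd}<\beta\qquad\text{for all }V\in[\underline V,\overline V].
$$

**Remark 2.** The proof of (a) also covers the classical lossless power flow problem without shunts. Fixing the voltage of the slack and PV buses is a linear constraint on $w$, and it provides the bus with $\nu_i=0$ required in Lemma 2. Hence, if $\overline V<\kappa\underline V$ and no PQ bus injects reactive power, there is at most one solution in $\Omega$, and its Jacobian is nonsingular.

## 4. Numerical Example

### 4.1 Parameter Settings

The lowest bus voltage must exceed the fraction $1/\kappa$ of each supplier's effective voltage. This fraction depends only weakly on the angle limit.

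| $\alpha$ | $\to0$ | $15^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ |
|---|---|---|---|---|---|
| $1/\kappa$ | 0.750 | 0.754 | 0.768 | 0.793 | 0.833 |

As a catalog, take the three components in the example of Nishino et al. (2025), with $\underline V=0.9931$ and $\alpha=0.056$. Then $\kappa\underline V\approx1.324$. All values are per unit and follow from (1), (2) and (4).

| Component | $V$ | $P$ | $Q$ | $\Gamma$ | $\mathcal E$ |
|---|---|---|---|---|---|
| Generator, $X_{\rm d}=0.10$, $X_{\rm q}=0.069$ | 1 | 1.0 | 0.2886 | 9.91 | 1.029 |
| Constant power load | 0.9931 | −3.5 | −0.5 | −0.507 | 1.986 |
| Inverter, $X_{\rm d}=X_{\rm q}=X$ | 1 | 2.5 | 0.3805 | $\frac1X-\frac{6.25}{0.3805+1/X}$ | $1+\frac{0.3805}{\Gamma}$ |

### 4.2 Results

For $X=0.33$, the inverter has $\mathcal E\approx1.318$, and (6) holds. Every admissible system built from these components is stable, regardless of its size and lines.

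For $X=0.34$, it has $\mathcal E\approx1.359$, and the four-bus system of Section 3.3 is not stable. The original three-bus network remains stable, because its strong lines let the generator lend stiffness to the inverter. A certificate without line data cannot count on this help.

Corollary 2 also gives a design rule. Suppose that bus voltages lie in $[0.95,1.05]$ and line angles are at most $30^\circ$, so that $\kappa\min_iV_i>1.237$. Let all machines be non-salient, with a reactance drop $X|I|\le0.18$ at the stationary current $I$. Then $V_{\rm fd}\le1.23$ and $Q\ge-V^2/(3X)$. With any constant power loads that inject no reactive power, every such power flow on every lossless network is small-signal stable.

## 5. Conclusion

For lossless quasi-static networks with a voltage floor and a line-angle limit, this paper characterized the catalogs of components that are stable on every network, with arbitrary ratings and added active power units. The network enters only through the number $\kappa\underline V$, and four buses suffice to expose any violation. The same constant bounds the voltage band on which a local coordinate makes the network energy convex. This gives uniqueness and convergence within the operating limits under the hypotheses of Theorem 3. Transmission losses, line dynamics and excitation control dynamics are not covered and remain to be studied.

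## References

- Bačić, I., Niehues, J., Böttcher, P.C., Dieball, C., Rydin Gorjão, L., Benigni, A., Hellmann, F., and Witthaut, D. (2026). A graph-theoretic view on the small-signal stability of inverter-based power grids. arXiv:2607.08260.
- Bergen, A.R. and Hill, D.J. (1981). A structure preserving model for power system stability analysis. *IEEE Trans. Power Apparatus and Systems*, 100(1).
- Dey, K. and Kulkarni, A.M. (2021). Passivity of electrical transmission networks modelled using rectangular and polar D-Q variables. arXiv:2111.15377.
- Dvijotham, K., Low, S., and Chertkov, M. (2015). Convexity of energy-like functions: Theoretical results and applications to power system operations. arXiv:1501.04052.
- Eckhaus, W. (1965). *Studies in Non-Linear Stability Theory*. Springer.
- Hallinan, L. and Lestas, I. (2026). Decentralised plug-and-play stability conditions for AC grids, Part I. arXiv:2609.07315.
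- Hines, G.H., Arcak, M., and Packard, A.K. (2011). Equilibrium-independent passivity: A new definition and numerical certification. *Automatica*, 47(9).
- Niehues, J., Delabays, R., Büttner, A., and Hellmann, F. (2024). Small-signal stability of power systems with voltage droop. arXiv:2411.10832.
- Nishino, T., Onishi, Y., and Ishizaki, T. (2025). Small-signal stability condition of inverter-integrated power systems: Closed-form expression by stationary power flow variables. arXiv:2503.20276.
- Sauer, P.W., Pai, M.A., and Chow, J.H. (2017). *Power System Dynamics and Stability*, 2nd ed. Wiley.
- Tsolas, N., Arapostathis, A., and Varaiya, P. (1985). A structure preserving energy function for power system transient stability analysis. *IEEE Trans. Circuits and Systems*, 32(10).
- Wang, Z., Chatterjee, S., Geng, S., Pates, R., and Mallada, E. (2026). Decentralized stability certificates in IBR-dominated grids: The role of the network state. arXiv:2607.01643.
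- Yang, P., Liu, F., Wang, Z., and Shen, C. (2020). Distributed stability conditions for power systems with heterogeneous nonlinear bus dynamics. *IEEE Trans. Power Systems*, 35(3).
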